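# Stable Matching under Probability Weighting: Which Prospect-Theoretic Markets Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunisetty and Ghosh recently obtained logarithmic regret in matching markets whose players follow cumulative prospect theory (CPT). Their objective distorts probabilities within a round but averages across rounds. We apply CPT to the whole distribution of rewards that a player receives, and determine for every continuous weight function $w$ whether the market can be learned.

For nonnegative rewards, every market has a stable outcome if and only if $w$ is convex or concave. With horizon $T$ and known corruption budget $C$, the minimax regret is $\tilde\Theta(\sqrt T+C)$ for linear $w$. It is $\Theta(T^{2/3}+\sqrt{CT})$ for every other Lipschitz weight that is convex or concave, and $\Theta(T)$ for every weight that is neither. The last class contains all the inverse-S weights of CPT. There, linear regret is unavoidable with two players, three arms and known distributions, even against fixed proposal strategies.

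For every nonlinear concave weight, finding an approximately stable outcome is PPAD-hard. When losses are allowed, the linear weight is the only strictly increasing weight that can be learned. We also give two guarantees that remain achievable for inverse-S weights.

## 1 Introduction

Labor platforms match the same participants many times, and participants discover their preferences only by being matched. The bandit model of such a market [2] has $N$ players, who learn from noisy rewards, and $K\ge N$ arms, each with a fixed ranking of the players. If players care about mean rewards, the Gale–Shapley theorem [3] supplies a stable matching, which can be learned with logarithmic regret [4].

People, however, do not weigh probabilities linearly. In CPT [5], tail probabilities pass through a weight function $w$. The standard weights [5, 6] are *inverse-S*: they lie above the diagonal at small probabilities and below it at large ones. Kunisetty and Ghosh [1] brought this model to matching markets. They replace each mean by a CPT value and learn the resulting stable matching, also under adversarial corruption. Their regret adds up these values over rounds.

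This sum treats the randomness inside an arm nonlinearly and the variation between arms linearly. Much of the single-player literature instead applies the risk measure to the distribution of all rewards received [7, 8, 9]. To see the difference, take the weight used in the experiments of [1],
$$w(q)=q+\tfrac32\,q(1-q)(1-2q).\tag{1}$$
Let one arm pay $1$ with probability $0.1$, and another pay $0.4$ with probability $0.5$. Their CPT values are $0.208$ and $0.2$. Using each half of the time is worth $0.4\,w(0.3)+0.6\,w(0.05)\approx0.239$. A player who holds its best arm may therefore want part of someone else's, and a Gale–Shapley matching need not be stable. This raises the following question:

> *For which weight functions can every player in a competitive market have sublinear regret in the CPT value of the rewards it receives?*

We answer it for all continuous weights. For inverse-S weights the answer is negative. This does not contradict the theorems of [1], which concern the summed objective.

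### 1.1 Summary of Contributions

A *schedule* is a distribution over matchings. It is stable if no player can improve its CPT value using the arms that would accept it. Theorems 1–3 give the following classification for nonnegative rewards.

| Weight | Stable schedule in every market | Minimax regret | Computation |
|---|---|---|---|
| linear | yes | $\tilde\Theta(\sqrt T+C)$ | polynomial |
| convex, nonlinear | yes | $\Theta(T^{2/3}+\sqrt{CT})$ | polynomial |
| concave, nonlinear | yes | $\Theta(T^{2/3}+\sqrt{CT})$ | PPAD-hard |
| neither | no | $\Theta(T)$ | existence is NP-hard |

The first row follows from standard arguments. The upper bounds in the middle rows are for Lipschitz weights. Without that assumption, regret is still sublinear whenever $C=o(T)$.

Theorem 4 shows what can be recovered in the last row. Learning is possible when all arms share one ranking, and for $K\ge N+3$ only then. For arbitrary rankings, stability up to a factor depending only on $w$ can be learned efficiently. Theorem 5 treats losses, and players with different weights.

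#### 1.1.1 Technical Challenges

The weight is fixed in advance, is shared by all players, and need not be differentiable. Counterexamples must therefore be built from reward distributions alone. Lemma 1 shows that one point of nonconvexity or nonconcavity suffices to make a player imitate a prescribed quadratic utility, with control of first derivatives.

The regret lower bound needs a second idea, because a concave player does not mind mixing. We make a competitor pay while one player learns. The competitor's best fallback arm depends on how the first player will eventually divide its time.

## 2 Formulation

### 2.1 Matching Market Model

The players are $p_1,\dots,p_N$ and the arms are $a_1,\dots,a_K$. Arm $a_j$ has a public strict ranking $\succ_j$ of the players. In each of $T$ rounds, each player proposes to an arm or abstains, and each arm accepts its highest-ranked proposer. The resulting matching, which may be partial, is public.

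If $p_i$ is matched to $a_j$, it draws an independent reward $Y_{ij}\in[0,1]$ with unknown survival function $S_{ij}(z)=\mathbb P(Y_{ij}>z)$. An unmatched player receives $0$.

As in [1], an adversary who sees the history and the current matching may alter the observed rewards. Altered rewards stay in $[0,1]$, and the total absolute change for each player is at most $C\le T$.

### 2.2 CPT Value of a Schedule

**Assumption 1.** The weight $w:[0,1]\to[0,1]$ is continuous and nondecreasing, with $w(0)=0$ and $w(1)=1$.

Fix a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $|w(q)-w(q')|\le\omega(|q-q'|)$. One always exists. Under the Hölder assumption of [1], we may take $\omega(\delta)=L\delta^\alpha$.

Write $|y|=\sum_jy_j$ and $D=\{y\in\mathbb R_+^K:|y|\le1\}$, and let $e_j$ be the $j$-th unit vector. If $p_i$ spends a share $y_j$ of its time on each arm $a_j$, its reward distribution has CPT value
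$$V_i(y)=\int_0^1w\Big(\sum_jy_jS_{ij}(z)\Big)\,dz .$$
The value assigned to a single arm in [1] is $\mu_{ij}=V_i(e_j)$.

For a schedule $\sigma$, let $x_{ij}(\sigma)$ be the probability that $p_i$ holds $a_j$. By the Birkhoff–von Neumann and Carathéodory theorems, every nonnegative matrix with row and column sums at most $1$ arises from a schedule on at most $NK+1$ matchings.

### 2.3 Stability and Regret

An arm is *open* to $p_i$ in a matching if it is not held by a player it ranks above $p_i$. Thus $a_j$ is open to $p_i$ with probability $c_{ij}=1-\sum_{i'\succ_ji}x_{i'j}$. The shares that $p_i$ can obtain by changing its own proposals form the set
$$P_i(\sigma)=\Big\{\sum_m\sigma(m)\,y^m:\ y^m\in D\text{ is supported on the arms open to }p_i\text{ in }m\Big\}.$$
This set contains $x_i(\sigma)$ and lies in the *box* $B_i=\{y\in D:y\le c_i\}$. The *gap* of $p_i$ is
$$g_i(\sigma)=\max_{y\in P_i(\sigma)}V_i(y)-V_i(x_i(\sigma))\ge0 .$$
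A schedule is *stable* if all gaps vanish. With $\sigma_T$ the empirical distribution of the $T$ matchings played, the regret is
$$\mathrm{Reg}_i(T)=T\,g_i(\sigma_T).$$
For $N=1$, its expectation is $T$ times the regret of [9]. For linear $w$, a schedule is stable exactly when all its matchings are stable in the usual sense.

We also use a weaker benchmark, in which the player draws its proposals from a fixed $\pi\in D$ without regard to the others. The *external gap* is
$$g_i^{\rm ext}(\sigma)=\max_{\pi\in D}V_i\big((\pi_jc_{ij})_j\big)-V_i(x_i(\sigma))\le g_i(\sigma).$$

Since $|V_i(y)-V_i(y')|\le\omega(\|y-y'\|_1)$, using the same $y^m$ in two schedules gives
$$|g_i(\sigma)-g_i(\sigma')|\le2\,\omega(\|\sigma-\sigma'\|_1).\tag{2}$$
The same inequality holds for $g_i^{\rm ext}$.

## 3 Stable Schedules for CPT Players

### 3.1 Existence

**Theorem 1.** *Every market has a stable schedule if and only if $w$ is convex or concave. If $w$ is neither, there are a market with two players and three arms and a constant $c_w>0$ such that every schedule satisfies*
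$$\max\{g_1^{\rm ext}(\sigma),\,g_2^{\rm ext}(\sigma)\}\ge c_w .$$

The proof is in Appendix C.

**Remark 1.** A weight that lies above the diagonal somewhere and below it somewhere is neither convex nor concave. This covers the inverse-S weights of [5, 6]. Since schedules allow arbitrary correlation, even the analogue of a coarse correlated equilibrium fails to exist.

**Example.** For the weight (1), nonexistence of a stable schedule can be checked directly. Here $w(\frac12+u)=\frac12+\frac u4+3u^3$. For $(\xi,\zeta)\in[0,1]^2$, let the survival function take the values
$$\tfrac{3+\xi}4,\quad\tfrac{3-\xi}4,\quad\tfrac{1+\zeta}4,\quad\tfrac{1-\zeta}4$$
on the four quarters of $[0,1)$. Mixing such distributions averages $(\xi,\zeta)$. The CPT value is $\frac12+\frac9{128}J$, where $J=\xi^2-\zeta^2$. Consider this market:

| | arm $a$ (prefers $p_1$) | arm $b$ (prefers $p_2$) | arm $o$ (prefers $p_1$) |
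|---|---|---|---|
| $p_1$ | $(1,1)$ | $(1/2,0)$ | $(3/5,2/5)$ |
| $p_2$ | $(1,1)$ | $(0,1/5)$ | reward $0$ |

Filling idle time with a nonzero arm strictly raises a player's value. With share $y$ on $a$ and the rest on $b$, player $p_2$ has $J=-\frac1{25}+\frac9{25}y(y-\frac89)$. Since $b$ is always open to $p_2$, a stable schedule has $x_{2b}=1$ or $x_{2a}\ge8/9$.

In the first case, $p_1$ obtains $J=(1-y^2)/5$ from share $y$ on $a$ and the rest on $o$. It therefore always holds $o$, and $p_2$ gains by moving to $a$.

In the second case, $x_{1a}\le1/9$. Even after filling its idle time with $o$, player $p_1$ has $0\le3\xi-\zeta\le14/9$, so $J\le(3\xi-\zeta)^2/8<1/3$. But shares $(1/3,2/3)$ on $(a,b)$ are available to it and give $J=1/3$.

### 3.2 Programming a Player

Let $\Delta_k$ be the probability simplex on $k$ arms. A *target* is a function $Q=\ell-f_-^2+f_+^2$ on $\Delta_k$, where $\ell,f_-,f_+$ are affine. It is *admissible* if $f_-=0$ whenever $w$ is convex, and $f_+=0$ whenever $w$ is concave.

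**Lemma 1.** *Let $Q$ be admissible and let $\eta>0$. For every sufficiently small $\beta>0$ there are $k$ reward distributions on $[0,1]$ whose normalized value $U=V/\beta$ satisfies:*

* **(P1)** *$U-Q$ is $\eta$-Lipschitz on $\Delta_k$ in the $\ell_1$ norm.*
* **(P2)** *$U(y')-U(y)\ge1-|y|$ whenever $0\le y\le y'$ and $y'\in\Delta_k$.*

The proof is in Appendix B. A player is *programmed* with $Q$ if it has these distributions on $k$ chosen arms and reward $0$ on all others. For such a player we record only these $k$ shares. We write $\tilde x$ for $x$ with the missing mass $1-|x|$ added to a designated *home arm*, which is always open to the player.

## 4 Optimal Regret in Corrupted Matching Markets

### 4.1 Algorithm: Explore-Then-Schedule

An average of stable schedules need not be stable, so the algorithm commits to a schedule only once. It uses only each player's own rewards and the public matchings.

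**Algorithm 1** (player $p_i$, with $n=\lceil T^{2/3}+\sqrt{CT}\rceil$).

1. **Exploration.** For $Kn$ rounds, cycle through the arms with offset $i$. Round each observed reward down to a multiple of $1/n$.
2. **Publication.** Each empirical distribution has $\binom{2n}n\le4^n$ possible values. Send all $K$ of them in $2Kn$ rounds, proposing to $a_i$ for a one and abstaining for a zero.
3. **Scheduling.** By a common rule, compute a stable schedule $\hat\sigma$ of the empirical market on at most $NK+1$ matchings. Play each matching $m$ for $\lfloor(T-3Kn)\hat\sigma(m)\rfloor$ rounds, and then abstain.

### 4.2 Regret Classification

Let $R_w(T,C)$ be the infimum over algorithms of the worst-case value of $\max_i\mathbb E[\mathrm{Reg}_i(T)]$. The worst case is over rankings, distributions and adversaries. Algorithms know $w$, $T$, $C$ and the rankings, and may be centralized.

**Theorem 2.** *Fix $2\le N\le K$ with $K\ge4$. Constants may depend on $w$, $N$ and $K$.*

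*(a) If $w$ is linear, then $R_w(T,C)=\tilde\Theta(\sqrt T+C)$.*

*(b) If $w$ is nonlinear and either convex or concave, then*
$$\Omega\big(T^{2/3}+\sqrt{CT}\big)\ \le\ R_w(T,C)\ \le\ O\Big(T\,\omega\big(T^{-1/3}+\sqrt{C/T}\big)\Big).$$
*Algorithm 1 attains the upper bound, and the bounds match for Lipschitz $w$.*

*(c) Otherwise $R_w(T,C)=\Theta(T)$, even if $C=0$ and all distributions are known.*

The proof is in Appendix D.

**Remark 2.** Any nonlinearity raises the cost of corruption from $C$ to at least order $\sqrt{CT}$. For an $\alpha$-Hölder weight and $C=0$, the upper bound in (b) is $O(T^{1-\alpha/3})$.

## 5 Computational Limits

Convex and concave weights have the same regret bounds, but they differ computationally.

**Theorem 3.** *For convex $w$, Algorithm 1 runs in polynomial time given an oracle for $w$. For every other $w$, there are $\varepsilon_w>0$ and a finite list of reward distributions such that the following hold for markets built from that list.*

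*(a) If $w$ is concave, finding a schedule with all gaps at most $\varepsilon_w$ is PPAD-hard.*

*(b) If $w$ is not concave, it is NP-hard to distinguish markets that have a stable schedule from markets in which every schedule has a gap above $\varepsilon_w$.*

*In case (a), no algorithm running in time $\mathrm{poly}(N,K,T)$ has regret $\mathrm{poly}(N,K)\,T^{1-c}$ on all markets for a constant $c>0$, unless PPAD can be solved in randomized polynomial time.*

The proof is in Appendix E.

## 6 Beyond Convex and Concave Weights

### 6.1 Guarantees for Inverse-S Weights

Let $\bar w$ be the least concave majorant of $w$, and let $\theta=\inf_{q>0}w(q)/\bar w(q)$. For the weight (1), $\theta\approx0.76$.

**Theorem 4.** *Let $w$ be neither convex nor concave.*

*(a) If all arms share one ranking, Algorithm 1 attains the upper bound of Theorem 2(b). For any other profile of rankings with $K\ge N+3$, some reward distributions force linear regret.*

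*(b) For arbitrary rankings, a variant of Algorithm 1 guarantees, for every $i$,*
$$\mathbb E\Big[\theta\max_{y\in P_i(\sigma_T)}V_i(y)-V_i(x_i(\sigma_T))\Big]\le O\Big(\omega\big(T^{-1/3}+\sqrt{C/T}\big)\Big).$$
*With $\theta/4$ in place of $\theta$, this is achievable in polynomial time given an oracle for $\bar w$.*

The proof is in Appendix F. Part (a) includes $N=1$, so the linear regret in Theorem 2(c) is caused by competition.

### 6.2 Losses and Different Weights

The general model of [1] allows negative rewards. For $Y_{ij}\in[-1,1]$, the value becomes
$$V_i(y)=\int_0^1w\Big(\sum_jy_j\mathbb P(Y_{ij}>z)\Big)dz-\int_0^1w\Big(\sum_jy_j\mathbb P(-Y_{ij}>z)\Big)dz .$$

**Theorem 5.** *In each of the following cases, some market with two players and three arms has no stable schedule and forces linear regret.*

*(a) Rewards lie in $[-1,1]$, and the common weight is any strictly increasing nonlinear weight.*

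*(b) Rewards lie in $[0,1]$, one player has any nonconvex weight, and the other has any nonconcave weight.*

The proof is in Appendix G.

## 7 Conclusion

When CPT is applied to everything a player receives, the shape of the weight decides whether stability exists, whether it can be learned, and whether it can be computed. We have not determined the exact exponent for non-Lipschitz convex or concave weights, the optimal dependence on $N$ and $K$, or the rate for an unknown corruption budget. The constants $c_w$ and $\varepsilon_w$ given by our constructions are small and have not been optimized.

## A Additional Related Work

*Markets and bandits.* The works [2, 4, 11] use mean rewards, and [1] substitutes the CPT values of single arms. Measuring regret by instability follows [10]. Our proof for linear weights is the optimism argument of [2, 10].

*Risk-sensitive learning.* Tatlı et al. [9] showed that mixtures of arms can be optimal under distortion riskmetrics, and we extend their regret to markets. A $T^{2/3}$ rate caused by the cost of switching arms appears in [7] for one mean-variance player.

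*Fractional stability.* Our stability notion is close to those of [12, 13, 14]. Their existence results rest on substitutability or on fixed rankings of partners, which CPT values of mixtures need not provide. Becker et al. [15] study one-sided assignment under convex preferences beyond expected utility. Our nonexistence cycle resembles the one for couples [16]. PPAD-hardness of other fractional stability problems is proved in [17].

*Games without expected utility.* Crawford [18] showed that Nash equilibria can fail to exist without quasiconcavity. Phade and Anantharam [19] found obstacles to no-regret learning for CPT players in general games. Here the game is restricted to a matching market, correlation is unrestricted, and the result characterizes the weights.

## B Proof of Lemma 1

On $\Delta_k$ every affine function is linear, so take $\ell$ and $f_\pm$ to be linear.

**Step 1: smoothing.** For smooth $\phi\ge0$ with compact support in $(0,1)$, put
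$$W_\phi(s)=\int\phi(q)\,w(q+s)\,dq=\int\phi(q-s)\,w(q)\,dq .$$
This function is smooth near $0$, with $W_\phi'(0)=\int\phi\,dw$ and $W_\phi''(0)=\int\phi''w$.

Let $Z_-$ be the set of points of $(0,1)$ that have no neighborhood on which $w$ is convex. Define $Z_+$ in the same way for concavity. Convexity is a local property, so $Z_-$ is nonempty unless $w$ is convex. Likewise $Z_+$ is nonempty unless $w$ is concave. If one of these sets is empty, omit all terms with that index below.

Choose distinct points $q_-\in Z_-$ and $q_+\in Z_+$. This could fail only if $Z_-=Z_+=\{q\}$. In that case $w$ would be affine on both sides of $q$, hence convex or concave, a contradiction. The measure $dw$ has no atoms, so its support contains a third point $q_0\in(0,1)$. Take disjoint closed intervals $I_-,I_+,I_0\subset(0,1)$ centered at these points.

A continuous function $w$ is convex on an open interval exactly when $\int\phi''w\ge0$ for all smooth $\phi\ge0$ compactly supported there. Hence there are functions $\phi_r$ supported in $I_r$, for $r\in\{-,+,0\}$, whose smoothings $W_r$ satisfy
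$$W_-''(0)=-2,\qquad W_+''(0)=2,\qquad\gamma:=W_0'(0)>0,\qquad\textstyle\int\phi_0=\frac12 .$$

**Step 2: the distributions.** Let $\epsilon=\beta^{1/3}$, and define the linear functions
$$h_\pm=\epsilon f_\pm,\qquad h_0=\gamma^{-1}\big(\epsilon^3\ell-\epsilon^2W_-'(0)f_--\epsilon^2W_+'(0)f_+\big).$$
For small $\epsilon$, the measure $(\phi_0+\epsilon\phi_-+\epsilon\phi_+)\,dq$ has mass $z_0\le1$. Let $\tau$ be the nonincreasing right-continuous function on $[0,z_0)$ that pushes Lebesgue measure to this measure. Define
$$S_j(z)=\tau(z)+h_r(e_j)\quad\text{when }\tau(z)\in I_r,$$
and $S_j(z)=0$ for $z\ge z_0$. The intervals are separated from each other and from $0$ and $1$. So for small $\epsilon$, each $S_j$ is the survival function of a distribution on $[0,1]$.

**Step 3: property (P1).** For $y\in\Delta_k$,
$$V(y)=W_0(h_0(y))+\epsilon W_-(\epsilon f_-(y))+\epsilon W_+(\epsilon f_+(y)).$$
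Since $h_0$ and $\nabla h_0$ are $O(\epsilon^2)$, the gradient of the right side is, uniformly on $\Delta_k$,
$$(\gamma+O(\epsilon^2))\nabla h_0+\epsilon^2\sum_\pm\big(W_\pm'(0)\pm2\epsilon f_\pm+O(\epsilon^2)\big)\nabla f_\pm=\epsilon^3\nabla Q+O(\epsilon^4).$$
Dividing by $\beta=\epsilon^3$ gives (P1) for small $\epsilon$.

**Step 4: property (P2).** Fix $\kappa>0$ so small that $2\kappa<\min I_0$ and $W_0'\ge\gamma/2$ on $[-2\kappa,2\kappa]$. For small $\epsilon$ we have $|h_0|\le\kappa$ on $\Delta_k$. Hence $S_j(z)\ge\kappa$ whenever $\tau(z)\in I_0$.

Let $\delta=1-|y|=|y'-y|$. For those $z$,
$$\sum_jy_jS_j(z)\le\tau(z)+h_0(y')-\kappa\delta .$$
All other $z$ contribute nonnegatively to $V(y')-V(y)$. Therefore
$$V(y')-V(y)\ge W_0(h_0(y'))-W_0(h_0(y')-\kappa\delta)\ge\gamma\kappa\delta/2,\tag{3}$$
which is at least $\beta\delta$ for small $\beta$. ∎

## C Proof of Theorem 1

**Convex weights.** Take a Gale–Shapley matching for the values $\mu_{ij}$, breaking ties arbitrarily. Then $P_i$ is the convex hull of $0$ and the unit vectors of the open arms. The convex function $V_i$ attains its maximum at a vertex, and no open arm is better than the one $p_i$ holds. All gaps are zero.

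**Concave weights.** We use a social equilibrium argument [20]. Map $x\in D^N$ to
$$\prod_i\ \arg\max\Big\{V_i(y):\ y\in D,\ \ y_j\le\Big(1-\sum_{i'\succ_ji}x_{i'j}\Big)_+\text{ for all }j\Big\}.$$
If the upper bounds change from $c$ to $c'$, a feasible $y$ can be replaced by its coordinatewise minimum with $c'$, which moves it by at most $\|c-c'\|_1$. So the feasible sets vary continuously. By Berge's theorem the map is upper hemicontinuous, with nonempty compact values. These values are convex because $V_i$ is concave.

Kakutani's theorem gives a fixed point $x$. Its column sums are at most $1$, by induction down each ranking, so it comes from a schedule. Each $x_i$ is optimal over $B_i\supseteq P_i$. The schedule is therefore stable.

**All other weights.** Every target is now admissible. Let arms $a$ and $o$ prefer $p_1$, and let arm $b$ prefer $p_2$. With $\eta=0.01$, program
$$\begin{aligned}
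&p_1\text{ on }\{a,b,o\}\text{ with home }o:&Q_1&=(y_a+y_b-0.45)^2-(y_a-y_b)^2,\\
&p_2\text{ on }\{a,b\}\text{ with home }b:&Q_2&=(y_a-0.45)^2 .
\end{aligned}$$
Suppose that some schedule has $g_1^{\rm ext}\le0$ and $g_2^{\rm ext}\le0$.

Player $p_2$ can always obtain $b$, so $U_2(x_2)\ge U_2(e_b)$. By (P2) and (P1),
$$0\le1-|x_2|\le U_2(\tilde x_2)-U_2(e_b)\le x_{2a}(x_{2a}-0.88).$$
Hence
$$x_2=e_b\quad\text{or}\quad x_{2a}\ge0.88.\tag{4}$$

Likewise $U_1(x_1)\ge U_1(e_o)$. Put $s=x_{1a}+x_{1b}$. Then
$$0\le1-|x_1|\le U_1(\tilde x_1)-U_1(e_o)\le4x_{1a}x_{1b}-0.88s\le s\big(4\min(x_{1a},x_{1b})-0.88\big).$$
So either $x_1=e_o$, or both $x_{1a}$ and $x_{1b}$ are at least $0.22$. The second possibility gives $x_{2a},x_{2b}\le0.78$, contradicting (4).

Thus $x_1=e_o$, and $a$ is always open to $p_2$. Since
$$U_2(e_a)-U_2(x_2)\ge U_2(e_a)-U_2(\tilde x_2)\ge(1-x_{2a})(x_{2a}+0.08),$$
we must have $x_2=e_a$. Now $a$ and $b$ are both always open to $p_1$. Proposing to each with probability $1/2$ raises $U_1$ by at least $0.1-2\eta>0$, a contradiction.

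So $\max_ig_i^{\rm ext}$ is positive on the compact set of schedules. By continuity its minimum $c_w$ is positive. ∎

## D Proof of Theorem 2

A lower bound for a small market extends to larger $N$ and $K$. Add players who are ranked last by every arm, and arms that pay $0$. Part (c) then follows from Theorem 1, because $\mathrm{Reg}_1+\mathrm{Reg}_2\ge c_wT$ in every run.

### D.1 Linear Weights

Here regret is the sum over rounds of the best mean among open arms minus the mean received. After $n_{ij}$ observations with average $\hat\mu_{ij}$, use the index
$$\min\big\{1,\ \hat\mu_{ij}+\sqrt{\log T/n_{ij}}+C/n_{ij}\big\},$$
set to $1$ if $n_{ij}=0$. In each round, play a Gale–Shapley matching for the indices.

By Hoeffding's inequality, with probability at least $1-2NK/T$, every index is at least its mean and exceeds it by at most $2\sqrt{\log T/n_{ij}}+2C/n_{ij}$. No open arm has a larger index than the arm held. So the regret of a round is at most the excess for the arm held. Summing gives $O(\sqrt{KT\log T}+KC\log T+NK)$.

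For the lower bound, a player ranked first by all arms faces an ordinary bandit, with minimax regret $\Omega(\sqrt T)$ [21, Chapter 15]. If one unknown arm pays $1$ and the others pay $0$, zeroing the first $\lfloor C\rfloor$ observations forces regret at least $\lfloor C\rfloor/2$.

### D.2 Upper Bound in (b)

We may assume $3Kn\le T$, since otherwise the bound is trivial. Let $\hat S_{ij}$ and $\hat V_i$ be the survival and value functions of the empirical market.

Without corruption and rounding, the expected squared $L^2$ error of an empirical survival function is at most $1/(4n)$. Moving one sample by $\delta$ changes that function by $\delta/n$ in $L^1$. Hence $\delta_1=\max_j\|\hat S_{ij}-S_{ij}\|_{L^1}$ satisfies
$$\mathbb E\delta_1\le\sqrt{K/(4n)}+(C+1)/n .$$
By Jensen's inequality, for all $y\in D$,
$$|\hat V_i(y)-V_i(y)|\le\int_0^1\omega\Big(\sum_jy_j|\hat S_{ij}-S_{ij}|\Big)\le\omega(\delta_1).$$
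So $g_i(\hat\sigma)\le2\omega(\delta_1)$. Also $\|\sigma_T-\hat\sigma\|_1\le\delta_2:=2(3Kn+NK+1)/T$. By (2),
$$\mathbb E\,g_i(\sigma_T)\le2\omega(\mathbb E\delta_1)+2\omega(\delta_2).$$
Both arguments are $O(T^{-1/3}+\sqrt{C/T})$. The bound follows because $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$.

### D.3 Lower Bound in (b)

**The two markets.** Since $w$ is convex or concave, its slopes are at least some $\gamma>0$ on an interval $[q-\epsilon_0,q+\epsilon_0]\subset(0,1)$. Let $0<\epsilon\le\epsilon_0$.

Arms $a,a'$ prefer $p_1$, and arms $b,b'$ prefer $p_2$. In market $M_\pm$, player $p_1$ receives $\mathrm{Bernoulli}(q\pm\epsilon)$ from $a$, $\mathrm{Bernoulli}(q)$ from $a'$, and $0$ elsewhere. Therefore
$$g_1\ge\gamma\epsilon/8\quad\text{in }M_+\text{ if }x_{1a}\le\tfrac78,\text{ and in }M_-\text{ if }x_{1a}\ge\tfrac18.\tag{5}$$

Let $s=1$ if $w$ is convex and $s=-1$ if $w$ is concave. In both markets, program $p_2$ on $\{a,b,b'\}$ with home $b$, $\eta=1/2$, and the admissible target
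$$Q=100\,y_a+s\,(8y_a-4+s\,y_b)^2 .$$
The constant $\beta$ does not depend on $\epsilon$. On the simplex,
$$\partial_aQ\ge20,\qquad\partial_bQ=2(8y_a-4+sy_b)\in[-10,10],\qquad\partial_{b'}Q=0 .$$
Every $y\in\Delta_3$ with $y_a\le1-x_{1a}$ lies in $P_2$. By (P1), moving mass $\delta$ between arms raises $U$ by at least the increase in $Q$ minus $\delta$.

**Lemma 2.** *If $x_{1a}\ge7/8$, then $g_2\ge\beta(1-x_{2a}-x_{2b'})$. If $x_{1a}\le1/8$, then $g_2\ge\beta x_{2b'}$.*

*Proof.* Start from $\tilde x_2$, which is at least as good as $x_2$ by (P2).

In the first case $x_{2a}\le1/8$. Move the mass $1-x_{2a}-x_{2b'}$ from $b$ to $b'$. Along the way $\partial_bQ\le-4$, which proves the claim.

In the second case, suppose first that $x_{2a}<3/4$. Moving mass $1/8$ from $\{b,b'\}$ to $a$ is feasible and raises $U$ by at least $9/8\ge x_{2b'}$. If instead $x_{2a}\ge3/4$, move all mass from $b'$ to $b$. Along the way $\partial_bQ\ge2$, so $U$ rises by at least $x_{2b'}$. ∎

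**Reduction to testing.** Fix $n\le T/2$. Let $E$ be the event that $p_1$ holds $a$ in at least $n$ rounds and that $p_2$ holds $b'$ in at least half of the first $n$ of them. We claim that
$$\mathrm{Reg}_1+\mathrm{Reg}_2\ge\min\{\gamma\epsilon T/8,\ \beta n/2\}\tag{6}$$
on $E^c$ in $M_+$ and on $E$ in $M_-$.

In $M_+$, either (5) applies or $x_{1a}>7/8$. In the latter case, on $E^c$ there are at least $n/2$ rounds in which $p_2$ holds neither $a$ nor $b'$, and Lemma 2 applies. In $M_-$, either (5) applies or $x_{1a}<1/8$. On $E$ we have $x_{2b'}\ge n/(2T)$, and Lemma 2 applies again.

The event $E$ is determined by the first $n$ observed rewards of the pair $(p_1,a)$, together with independent randomness that has the same law in both markets. Suppose the two laws of these $n$ observations are within total variation distance $1/2$. Then $\mathbb P_+(E^c)+\mathbb P_-(E)\ge1/2$. So in one of the markets, some player has expected regret at least one eighth of the right side of (6).

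**Without corruption.** Take $n=\lfloor T^{2/3}/2\rfloor$ and $\epsilon=cT^{-1/3}$. The relative entropy of the two laws is $O(n\epsilon^2)$. For a small constant $c$, Pinsker's inequality gives the required distance. This proves the bound $\Omega(T^{2/3})$.

**With corruption.** We may assume $C\ge1$. Take $n=\lfloor\sqrt{CT}/2\rfloor$ and $\epsilon=\epsilon_0\sqrt{C/T}$. In $M_+$, the adversary changes each $1$ among these $n$ rewards to $0$ with probability $2\epsilon/(q+\epsilon)$, stopping before it exceeds its budget.

Without the stopping rule, the observations would have exactly their law in $M_-$. The expected number of changes is $2\epsilon n\le C/2$. By Markov's inequality, the rule intervenes with probability at most $1/2$. This proves the bound $\Omega(\sqrt{CT})$. ∎

## E Proof of Theorem 3

For convex $w$, Phase 3 is one run of Gale–Shapley. Both hardness results use the following construction.

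### E.1 Networks of Players

Take a finite ordered set of nodes. Each node has at most two *inputs*, and is an input of at most two nodes, its *readers*. Node $u$ contributes two players, a gate $G_u$ and a filter $H_u$, and three arms:

* $b_u$, whose ranking begins with $G_u,H_u$;
* $o_u$, whose ranking begins with $G_u$;
* $o_u'$, whose ranking begins with $H_u$.

One of these is the *signal arm* $s_u$. Its ranking continues with the gates of the readers of $u$, in the order of the nodes. All rankings are then completed arbitrarily.

Let $\eta=10^{-9}$. Program $G_u$ on $b_u$, its home $o_u$, and the signal arms of its inputs. Its target is
$$10^{-5}\,t-(y_{b_u}-9t)^2,$$
where $t$ is its total share of those signal arms. Program $H_u$ on $b_u$ and its home $o_u'$, in one of two ways:

| Network | Filter target | Signal arm |
|---|---|---|
| concave | $-(y_{b_u}-0.5)^2$ | $s_u=b_u$ |
| mixed | $+(y_{b_u}-0.4)^2$ | $s_u=o'_u$ |

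A node may be its own input only in a mixed network. Finitely many targets occur, so one $\beta$ and one finite list of distributions suffice. Put $\varepsilon_w=\beta\eta$, and call a player *content* if its gap is at most $\varepsilon_w$.

Since $\tilde x\in P_i$, properties (P1) and (P2) give, for a content player,
$$1-|x|\le\eta,\qquad Q(\tilde x)\ge Q(y)-3\eta\quad\text{for all }y\in P_i\cap\Delta_k.\tag{7}$$

Let $t_u$ be the share of $G_u$ on its input arms, and let $z_u$ be its share of $b_u$. Let $r_u$ be the probability that some input arm is open to $G_u$. Let $\rho_u$ be the probability that $s_u$ is held by none of the players listed at the beginning of its ranking. Call $u$ *high* if $\rho_u\ge0.39$, and *low* if $\rho_u\le0.001$.

**Lemma 3.** *Suppose all gates are content.*

*(i) $\min(r_u,0.1)-0.001\le t_u\le\min(r_u,0.101)$, and $|z_u-9t_u|\le0.01$.*

*(ii) Let $H_u$ be content. Then $u$ is high if $t_u\le0.01$, and low if $t_u\ge0.07$. In a mixed network, $u$ is high or low whatever the value of $t_u$.*

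*(iii) If some input of $u$ is high, then $t_u\ge0.099$. If all its inputs are low, then $t_u\le0.002$.*

*Proof.* (i) Clearly $t_u\le r_u$. The gate can obtain share $t^*=\min(r_u,0.1)$ of its inputs together with share $9t^*$ of $b_u$. By (7),
$$10^{-5}t_u-(z_u-9t_u)^2\ge10^{-5}t^*-3\eta .$$
This gives $t_u\ge t^*-0.001$ and $|z_u-9t_u|\le0.01$. Since $z_u+t_u\le1$, it follows that $t_u\le0.101$.

(ii) The filter can obtain any share of $b_u$ in $[0,c]$, where $c=1-z_u$. Let $h$ be its actual share. By (i), $t_u\le0.01$ implies $c\ge0.9$, and $t_u\ge0.07$ implies $c\le0.38$.

In a concave network, (7) gives $|h-\min(c,0.5)|\le\sqrt{3\eta}$. The claim follows from $\rho_u=c-h$.

In a mixed network, comparison with share $0$ gives $h(0.8-h)\le3\eta$. So $h\le10^{-4}$ or $h\ge0.79$. If $c\ge0.9$, comparison with share $0.9$ excludes the first possibility. If $c\le0.38$, the second is infeasible. Finally, $h\le\rho_u\le h+\eta$ by (7).

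(iii) The signal arm of an input $v$ has at most one other reader. By (i), it is open to $G_u$ with probability between $\rho_v-0.101$ and $\rho_v$. Now apply (i) to $u$. ∎

### E.2 Concave Weights

We reduce from Pure-Circuit [22]. Nodes take values in $\{0,1,\bot\}$. The nodes of a gate are distinct, and each node is the output of exactly one gate.

* A NOT or NOR gate must output $0$ if some input is $1$, and $1$ if all inputs are $0$.
* A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a satisfying assignment is PPAD-hard, even when each node is an input of exactly one gate [22, Corollary 2.3].

Build a concave network on the nodes of the circuit. The output of a NOT or NOR gate has that gate's inputs. For a PURIFY gate with input $u$ and outputs $v,v'$, add a node $u'$ with input $u$, and make $u'$ the only input of $v$ and $v'$. All targets are admissible.

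Given a schedule in which every player is content, assign to $u$ the value $1$ if $t_u\le0.01$, the value $0$ if $t_u\ge0.07$, and $\bot$ otherwise. By Lemma 3(ii) and (iii), every node obeys the NOT or NOR rule. In particular, a value in $\{0,1\}$ at the input of a PURIFY gate is copied to both outputs.

For the remaining condition, say that $v$ precedes $v'$. Then $r_v=\rho_{u'}$ and $r_{v'}=\rho_{u'}-t_v$. If $\rho_{u'}\ge0.1$, then $v$ has value $0$. Otherwise $r_{v'}\le0.001$ by Lemma 3(i), and $v'$ has value $1$. The assignment therefore satisfies the circuit.

For the statement about learning, approximate the finitely many distributions by finitely supported dyadic ones, changing each $V_i$ uniformly by at most $\varepsilon_w/4$. Simulate the learner for polynomially many rounds, enough that $\sum_i\mathbb E\,g_i(\sigma_T)\le\varepsilon_w/4$. With probability at least $1/2$, all gaps are at most $\varepsilon_w/2$. They are then at most $\varepsilon_w$ in the original market, which solves the circuit.

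### E.3 Weights That Are Neither Convex nor Concave

A *kernel* of a digraph is a set $Z$ such that $u\in Z$ exactly when no out-neighbor of $u$ lies in $Z$. Deciding whether a kernel exists is NP-complete, even when all in-degrees and out-degrees are at most two [23]. Build the mixed network in which the inputs of a node are its out-neighbors.

If all players are content, Lemma 3 shows that the high nodes form a kernel.

Conversely, let $Z$ be a kernel. Place each filter $H_u$ with $u\notin Z$ entirely on $o_u'$. Let the remaining players choose one at a time: first the gates in $Z$, then the filters in $Z$, and then the other gates in the order of the nodes. Each maximizes its value over its box, using only its programmed arms.

The input arms of a gate in $Z$ are already fully occupied. Every other player chooses after all players ranked above it on its arms. So no later choice changes an earlier player's box on its programmed arms. The resulting matrix comes from a schedule in which all players who chose have gap zero.

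It remains to check the filters outside $Z$. Each $v\in Z$ has $t_v=0$ and is therefore high. Each $u\notin Z$ has such an input, so $t_u\ge0.099$ and $z_u\ge0.62$. Any $y$ available to $H_u$ thus has $y_{b_u}\le0.38$, and
$$U(y)\le U(\tilde y)\le U(e_{o'_u})+y_{b_u}(y_{b_u}-0.8+2\eta)\le U(e_{o'_u}).$$
The schedule is stable. ∎

## F Proof of Theorem 4

**(a)** With a common ranking, let the players maximize over their boxes in rank order. This gives a stable schedule for any distributions, so Appendix D.2 applies.

Otherwise, after relabeling, some arm $a$ ranks $p_1$ above $p_2$ and some arm $b$ ranks $p_2$ above $p_1$. Choose a third arm $o$, and program $p_1,p_2$ as in Appendix C. Program every other player with target $0$ on a common set of $N$ further arms.

Suppose a stable schedule exists. In every matching, each of the other players has one of these $N$ arms open. By (P2), it must always hold one of them. Hence $b$ is always open to $p_2$, who by (P2) always holds $a$ or $b$. It follows that $a$ and $o$ are always open to $p_1$.

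The argument of Appendix C now gives a contradiction. By compactness, $\max_ig_i$ is bounded away from zero, so regret is linear.

**(b)** For any $\lambda\in[0,1]$, both perturbation bounds of Appendix D.2 hold for $\lambda\max_{P_i}V_i-V_i(x_i)$. It therefore suffices to obtain the guarantee in the empirical market. Let $\bar V_i$ be the empirical value function for the weight $\bar w$, so that $\theta\bar V_i\le\hat V_i\le\bar V_i$.

The weight $\bar w$ is concave and satisfies Assumption 1. In Phase 3, use a stable schedule for $\bar w$. For every $y\in P_i$,
$$\hat V_i(x_i)\ge\theta\bar V_i(x_i)\ge\theta\bar V_i(y)\ge\theta\hat V_i(y).$$

For polynomial time we use a result of Kawase and Iwasaki [24, Corollary 3]. Suppose doctors have strict preferences, and hospitals have capacities and normalized monotone submodular utilities. Then one can efficiently find a matching in which no hospital obtains more than four times its utility from a feasible set of doctors who weakly prefer it to their match.

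Split each arm into $n$ doctors with the arm's ranking, all players being acceptable. Make each player a hospital of capacity $n$. It values a set containing $n_j$ copies of each arm $a_j$ at $\bar V_i((n_j/n)_j)$, with $\bar w$ extended by $1$ beyond $1$. This is an integral of nondecreasing concave functions of nonnegative additive set functions, so it is monotone and submodular.

The resulting matching gives shares $x$, and hence a schedule. For $y\in B_i$, let $y'$ be $y$ rounded down to multiples of $1/n$. Then
$$\hat V_i(x_i)\ge\theta\bar V_i(x_i)\ge\tfrac\theta4\bar V_i(y')\ge\tfrac\theta4\hat V_i(y)-\omega(K/n).$$
The last term is within the stated error. ∎

## G Proof of Theorem 5

Consider the mixed network with a single node that is its own input. It has two players and three arms. If both players were content, Lemma 3 would make the node high or low, and would show that each case implies the other. So every schedule has a gap above $\beta\eta$, and regret is linear.

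This argument uses only (P1) and (P2). The gate needs a target with a negative square, and the filter needs one with a positive square. In case (b), Lemma 1 supplies these from the two weights.

In case (a), it remains to obtain the missing sign when $w$ is convex or concave. Suppose $w$ is concave and the target is $\ell+f_+^2$. The convex case is symmetric.

Since $dw$ has full support, in Appendix B we can choose $I_0$ so that $\max I_0+\max I_-<1$. Use the measure $\phi_0\,dq$ with shift $h_0$ to define $\mathbb P(Y_j>z)$. Use the measure $\epsilon\phi_-\,dq$ with shift $\epsilon f_+$ to define $\mathbb P(-Y_j>z)$. For small $\epsilon$ the two tails have total mass below one, and we put the remaining mass at $0$.

Losses enter the value with a minus sign. So Step 3 applies with $W_+:=-W_-$ and $f_-=0$, and gives (P1).

For (P2), the loss term is $\epsilon\,\Phi(|y|,\epsilon f_+(y))$, where
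$$\Phi(t,s)=\int\phi_-(q)\,w(tq+s)\,dq .$$
This function is bounded. The substitution $u=tq+s$ shows that it is Lipschitz for $t\in[1/2,1]$ and small $|s|$. Hence the loss term changes by $O(\epsilon(1-|y|))$ between $y$ and $y'$. For small $\epsilon$, the gain (3) dominates this change, which proves (P2). ∎
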